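# The Sampled Gaussian Is Nearly Capacity Achieving on Every Lattice at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a lattice constellation with an average power constraint, the sampled Gaussian (Maxwell–Boltzmann) distribution maximizes entropy. In additive white Gaussian noise it generally does not maximize mutual information. We determine how much it can lose against the best input on the same lattice. As the signal-to-noise ratio (SNR) grows, the loss is at most $(1+o(1))/(4\,\mathrm{SNR}^2)$ nats per real dimension, uniformly over all lattices, scalings and dimensions. The constant $1/4$ is optimal. For lattices with an irreducible symmetry group, the loss is at most $(1+o(1))/(32\,\mathrm{SNR}^4)$, and for each fixed such lattice we compute the limit of $\mathrm{SNR}^4$ times the loss. The main tool is a dimension-free inequality that separates the scale of the noise from the scale of the signal. The upper bounds extend to lattice translates under a mild power condition, and to finite QAM at the cost of an explicit boundary term.

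## I. Introduction

Probabilistic shaping starts with the choice of a probability mass function (PMF) on the signal points. The usual choice is a sampled Gaussian density. It underlies Huffman shaping [2] as well as probabilistic amplitude shaping [3]. Its justification is that it has the largest entropy for its power, although the quantity that matters is mutual information.

Böcherer, Altenbach and Mathar [1] stressed this distinction. They computed capacity achieving PMFs for 64-QAM, and found them close to a sampled Gaussian for some power constraints and far from it for others. Numerical results such as those in [3] indicate that the loss is often very small. Existing proofs of near-optimality cover special regimes. Ling and Belfiore [4] showed that the sampled Gaussian comes close to $\frac12\ln(1+\mathrm{SNR})$ when the lattice is so dense that the noise smooths it out. Campello, Dadush and Ling [5] reached the same limit with dithered lattices that are good channel codes. Girish, Shamai and Telatar [6] identified the sampled Gaussian as the asymptotically optimal scalar input under an entropy constraint at high SNR. A general lattice stays a constant away from $\frac12\ln(1+\mathrm{SNR})$. The sampled Gaussian must then be compared with the capacity of that lattice, for which no formula is known.

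We make this comparison for additive white Gaussian noise (AWGN). The largest loss per dimension, over all lattices in all dimensions, turns out to be asymptotic to $1/(4\,\mathrm{SNR}^2)$. For lattices with an irreducible symmetry group, which include $\mathbb Z^n$, the hexagonal lattice, $D_4$, $E_8$ and the Leech lattice, it drops to order $\mathrm{SNR}^{-4}$. Neither upper bound assumes anything about the spacing of the lattice. We also give a bound that is useful at moderate SNR when the lattice is fine relative to the signal. For finite QAM, the results bound the loss by the lattice term plus a term due to the boundary of the constellation. They do not make the loss small when the boundary cuts off substantial probability, as in the high-power examples of [1].

The proof combines the MMSE factorization of lattice Gaussians [4], [7] with Föllmer's coupling [8], [9]. Comparing entropies through couplings is in the spirit of Polyanskiy and Wu [10]. The new ingredient is Proposition 3, which makes the argument independent of the lattice and its dimension.

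Section II defines the loss. Section III bounds it by the cost of a coupling with a Gaussian vector. Section IV estimates this cost for fine lattices, and Section V does so for all lattices. Section VI shows that the results are tight, and Section VII applies them to QAM.

## II. Problem Statement

The channel is $Y=X+Z$ in $\mathbb R^n$, with $Z\sim\mathcal N(0,I)$ independent of $X$. Write $\mathcal I(X)=I(X;Y)$, in nats. The constellation is $\mathcal X=\Lambda+c$, where $\Lambda$ is a full-rank lattice. For $S>0$, the *sampled Gaussian* $X_S$ has PMF
$$
p_S(x)=\vartheta^{-1}e^{-|x|^2/(2S)},\qquad \vartheta=\sum_{x\in\mathcal X}e^{-|x|^2/(2S)} .
$$
Its SNR is $P=\mathbb E|X_S|^2/n$. We study its loss per dimension,
$$
L=\frac1n\sup\bigl\{\mathcal I(X)-\mathcal I(X_S):\ X\in\mathcal X,\ \mathbb E|X|^2\le nP\bigr\}. \tag{1}
$$
It suffices to consider finitely supported $X$ in (1). Indeed, conditioning on a centered ball does not increase the power, and mutual information is lower semicontinuous.

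Let $\varphi_v$ be the density of $\mathcal N(0,vI)$, and let $\Lambda^*$ be the dual lattice. Poisson summation gives
$$
\det(\Lambda)\sum_{x\in\mathcal X}\varphi_v(x-w)=\sum_{k\in\Lambda^*}e^{-2\pi^2v|k|^2}\cos\bigl(2\pi k\cdot(c-w)\bigr). \tag{2}
$$
For $c=0$, this shows that $S^{-n/2}\vartheta$ decreases in $S$. Since $\frac{d}{dS}\ln\vartheta=nP/(2S^2)$, we obtain the well-known inequality
$$
P\le S\qquad(c=0). \tag{3}
$$

Throughout, $G$ and $G'$ are independent standard Gaussian vectors. For a random vector $V$ and a positive definite matrix $Q$, put $\|V\|_Q^2=\mathbb E\,V^TQV$ and $\|V\|=\|V\|_I$. For $0<a\le1$, define
$$
\Psi_a(g)=\ln\sum_{\lambda\in\Lambda}\exp\Bigl(\frac{g\cdot\lambda}{\sqrt a}-\frac{|\lambda|^2}{2a}\Bigr).
$$
This function is smooth, even and convex, and $\Psi_a(g)-|g|^2/2$ is periodic. Differentiating gives
$$
\nabla\Psi_a(G)=G-\mathbb E\bigl[G\mid\sqrt a\,G \bmod\Lambda\bigr]. \tag{4}
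$$
The covariance of this estimation error is
$$
M_a=\mathbb E\bigl[\nabla\Psi_a(G)\nabla\Psi_a(G)^T\bigr]=\mathbb E\bigl[\nabla\Psi_a(G)G^T\bigr],\qquad 0\prec M_a\preceq I. \tag{5}
$$
Informally, $M_a$ selects the directions in which noise of variance $a$ confuses lattice points.

Call $\Lambda$ *isotropic* if its group of orthogonal symmetries acts irreducibly on $\mathbb R^n$. The eigenspaces of $M_a$ are invariant under this group, so $M_a$ is then a multiple of $I$.

We use the Hermite expansion $h=\sum_k h_k$ of a function that is square integrable under the Gaussian law. For $|z|\le1$,
$$
\mathbb E\bigl[h(zG+\sqrt{1-z^2}\,G')\mid G\bigr]=\sum_k z^kh_k(G). \tag{6}
$$
For smooth $h$ with derivatives of polynomial growth, $\|h_k(G)\|^2=|\mathbb E\nabla^kh(G)|^2/k!$, where tensors carry the Euclidean norm.

## III. The Offset from the Sampled Gaussian

Let $B_t$ be a standard Brownian motion independent of $X$. Put $Y_t=X+B_t$ and call its density $q_{X,t}$. For $X=X_S$ we write $q_{S,t}$. With $\alpha_t=S/(S+t)$, completing the square gives
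$$
\varphi_S(x)\varphi_t(y-x)=\varphi_{S+t}(y)\,\varphi_{\alpha_tt}(x-\alpha_ty). \tag{7}
$$
Hence
$$
\frac{q_{S,t}(y)}{\varphi_{S+t}(y)}=\frac{\sum_{x\in\mathcal X}\varphi_{\alpha_tt}(x-\alpha_ty)}{\sum_{x\in\mathcal X}\varphi_S(x)}=e^{-U_t(\alpha_ty)}, \tag{8}
$$
where $U_t$ is smooth and $\Lambda$-periodic. Abbreviate
$$
\alpha=\alpha_1,\qquad \Psi=\Psi_\alpha,\qquad D_X=\mathrm D(q_{X,1}\Vert q_{S,1}),\qquad W_X=\frac{\alpha Y-X}{\sqrt\alpha}.
$$
The following identity is the analogue of [1, Proposition 1], with the sampled Gaussian as the reference input.

**Proposition 1.** *For every input $X$ on $\mathcal X$ of finite power,*
$$
\mathcal I(X)-\mathcal I(X_S)=\frac{\mathbb E|X|^2-nP}{2S}+\mathbb E\Psi(W_{X_S})-\mathbb E\Psi(W_X)-D_X. \tag{9}
$$

*Proof.* By (7), the posterior $p_S(x\mid y)$ is proportional to $\exp(-|x-\alpha y|^2/(2\alpha))$. Therefore
$$
-\ln p_S(x\mid y)=\Psi\bigl((\alpha y-x)/\sqrt\alpha\bigr).
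$$
Bayes' rule now gives
$$
\mathcal I(X)+D_X=\mathbb E\ln\frac{\varphi_1(Y-X)}{q_{S,1}(Y)}
=\mathbb E\ln\frac{p_S(X\mid Y)}{p_S(X)}
=\ln\vartheta+\frac{\mathbb E|X|^2}{2S}-\mathbb E\Psi(W_X).
$$
Subtract the same identity for $X_S$. ∎

We compare both expectations of $\Psi$ in (9) with $\mathbb E\Psi(G)$. From now on let $S\ge2$. Choose $t_0\in[1,S]$ and put
$$
r=\frac{S+t_0}{S(S+1)},\qquad \xi=\frac{Y_{t_0}}{\sqrt{S+t_0}} .
$$
Note that $r\le\alpha<1$.

We use Föllmer's construction in the following form [8], [9]. Suppose $\xi$ has finite divergence from $\mathcal N(0,I)$, and let $(\xi_\theta)_{0\le\theta\le1}$ be a Brownian bridge from $0$ to $\xi$. In the filtration $(\mathcal F_\theta)$ of this process,
$$
u_\theta=\frac{\mathbb E[\xi\mid\xi_\theta]-\xi_\theta}{1-\theta}
$$
is a martingale, and $\beta_\theta=\xi_\theta-\int_0^\theta u_s\,ds$ is a standard Brownian motion. Moreover, $\int_0^1\|u_\theta\|^2d\theta$ equals twice the divergence of $\xi$ from $\mathcal N(0,I)$.

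In our case the bridge can be taken to be $\xi_\theta=\theta Y_t/\sqrt{S+t_0}$, where $\theta=(S+t_0)/(S+t)$ and $t\ge t_0$. Define
$$
\Delta_t=-\nabla\ln q_{X,t}(Y_t)-\frac{Y_t}{S+t}
=\mathbb E\Bigl[\frac{\alpha_tB_t}{t}-\frac{X}{S+t}\Bigm|Y_t\Bigr]. \tag{10}
$$
Since $\mathbb E[Y_{t_0}\mid Y_t]=Y_t+(t-t_0)\nabla\ln q_{X,t}(Y_t)$, we have $u_\theta=-(S+t)\Delta_t/\sqrt{S+t_0}$. The cost of the coupling in the norm given by $Q$ is thus
$$
A_Q(X)=\int_0^1\|u_\theta\|_Q^2\,d\theta=\int_{t_0}^\infty\|\Delta_t\|_Q^2\,dt.
$$
It satisfies
$$
\|\xi-\beta_1\|_Q^2\le A_Q(X),\qquad A_I(X)=2\,\mathrm D(q_{X,t_0}\Vert\varphi_{S+t_0}). \tag{11}
$$

Let $h_k$ be the Hermite components of $\nabla\Psi$, and put $M=M_\alpha$. Only odd $k$ occur, and $h_1(g)=Mg$ by (5). Set
$$
b=\sum_{k\ge3}\frac{r^{k+1}}{k+1}\|h_k(G)\|^2,\qquad
\rho=\sqrt{nA_{M_1}(X_S)}+\sqrt{nA_M(X_S)} .
$$

**Proposition 2.** *Every input $X$ on $\mathcal X$ with $\mathbb E|X|^2\le nP$ satisfies*
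$$
\mathcal I(X)-\mathcal I(X_S)\le\sqrt{\tfrac12nr^2A_M(X)}-D_X+\rho. \tag{12}
$$
*If $M=mI$, then $b\le nm(1-m)r^4/4$ and*
$$
\mathcal I(X)-\mathcal I(X_S)\le\sqrt{bA_I(X)}+\tfrac r2A_M(X)-D_X+\rho. \tag{13}
$$

*Proof.* Take $G'$ independent of the bridge. The vectors $-W_X$ and $W=\sqrt r\,\xi+\sqrt{1-r}\,G'$ have the same law. Each is $X/\sqrt{S(S+1)}$ plus independent Gaussian noise of variance $\alpha$.

First take $X=X_S$. The form of the posterior gives
$$
\sqrt\alpha\,\nabla\Psi(W_{X_S})=\mathbb E[X_S\mid Y]-X_S .
$$
The receiver knows $Z\bmod\Lambda$, so it could also use the estimator $Y-\mathbb E[Z\mid Z\bmod\Lambda]$. That estimator has error matrix $M_1$, and the conditional mean does at least as well in the matrix order. Hence $\|\nabla\Psi(W)\|_{M_1^{-1}}^2\le n/\alpha$. The vector $W-\sqrt r(\xi-\beta_1)$ is standard Gaussian. By convexity, Cauchy–Schwarz and $r\le\alpha$,
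$$
\mathbb E\Psi(W_{X_S})-\mathbb E\Psi(G)\le\sqrt r\;\mathbb E\bigl[\nabla\Psi(W)\cdot(\xi-\beta_1)\bigr]\le\sqrt{nA_{M_1}(X_S)}. \tag{14}
$$

Now take a general $X$. The function $f(x)=\mathbb E\Psi(\sqrt r\,x+\sqrt{1-r}\,G')$ is convex, so
$$
\mathbb E\Psi(W_X)-\mathbb E\Psi(G)=\mathbb Ef(\xi)-\mathbb Ef(\beta_1)
\ge\int_0^1\mathbb E\bigl[\nabla f(\beta_1)\cdot u_\theta\bigr]d\theta. \tag{15}
$$
By (6), $\nabla f=\sum_kr^{(k+1)/2}h_k$. Since $u_\theta$ is adapted, we may condition $\nabla f(\beta_1)$ on $\mathcal F_\theta$. This multiplies the squared norm of the $k$th component by $\theta^k$ and keeps the components orthogonal. Therefore
$$
\int_0^1\bigl\|\mathbb E[\nabla f(\beta_1)\mid\mathcal F_\theta]\bigr\|_{M^{-1}}^2d\theta
=\sum_{k\ge1}\frac{r^{k+1}}{k+1}\|h_k(G)\|_{M^{-1}}^2\le\frac{nr^2}{2},
$$
where we used $\|\nabla\Psi(G)\|_{M^{-1}}^2=n$. By Cauchy–Schwarz, (15) is at least $-\sqrt{nr^2A_M(X)/2}$. Together with (9) and (14), this proves (12).

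Suppose that $M=mI$. Then $\sum_{k\ge3}\|h_k(G)\|^2=nm-nm^2$, which gives the bound on $b$. The components with $k\ge3$ contribute at least $-\sqrt{bA_I(X)}$ to (15). The linear component contributes
$$
rm\,\mathbb E[\beta_1\cdot(\xi-\beta_1)]=\frac{rm}2\bigl(\|\xi\|^2-n-\|\xi-\beta_1\|^2\bigr).
$$
Let $\xi^S$ denote the vector $\xi$ for the input $X_S$. Then $\|\xi^S\|^2\ge n-2\sqrt{nA_I(X_S)}$ by (11), and
$$
\|\xi\|^2-\|\xi^S\|^2=\frac{\mathbb E|X|^2-nP}{S+t_0}.
$$
Since $A_M=mA_I$, the linear contribution is at least
$$
\frac{m(\mathbb E|X|^2-nP)}{2S(S+1)}-\sqrt{nA_M(X_S)}-\frac r2A_M(X).
$$
Insert these bounds and (14) into (9). The nonpositive quantity $\mathbb E|X|^2-nP$ appears with the positive coefficient $\frac1{2S}-\frac m{2S(S+1)}$. Dropping it gives (13). ∎

## IV. Fine Lattices

If Gaussian noise of variance about $t_0$ smooths out the lattice, the cost of the coupling is essentially at most $2D_X$. We measure smoothness by the flatness factor of [4],
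$$
\epsilon=\sum_{k\in\Lambda^*\setminus\{0\}}\exp\bigl(-2\pi^2\alpha_{t_0}t_0|k|^2\bigr).
$$
Here $t_0$ may be much larger than the variance of the actual noise.

**Theorem 1.** *Let $S\ge2$, $1\le t_0\le S$ and $\epsilon<1$. Put $\zeta=2\epsilon/(1-\epsilon)$. For every translate $\Lambda+c$,*
$$
L\le\frac{r^2}{4}+4\zeta .
$$
*If $\Lambda$ is isotropic, then*
$$
L\le\frac{b}{2n(1-r)}+4\zeta\le\frac{r^4}{32(1-r)}+4\zeta. \tag{16}
$$

*Proof.* By (2) and $S>\alpha_{t_0}t_0$, the ratio (8) at $t=t_0$ lies in $[1-\zeta,1+\zeta]$. Data processing and (11) give
$$
A_I(X)\le2D_X+2\zeta .
$$
Bounding divergence by $\chi^2$-divergence gives $A_I(X_S)\le2\zeta^2$, so $\rho\le2\sqrt{2n}\,\zeta$. With $A=A_I(X)\ge A_M(X)$, we have
$$
\sqrt{\tfrac12nr^2A}\le\frac{nr^2}4+\frac A2,\qquad
\sqrt{bA}+\frac r2A\le\frac b{2(1-r)}+\frac A2 .
$$
Apply Proposition 2 and use $1+2\sqrt{2n}\le4n$. ∎

## V. Arbitrary Lattices

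For a general lattice the flatness factor can be enormous, and $X_S$ need not resemble a Gaussian vector. However, (12) asks for a cheap coupling only in the norms given by $M$ and $M_1$. The next proposition says that a periodic function, averaged over a scale larger than the noise, has almost no slope in the directions that these matrices select. Put
$$
\eta(T)=4\cdot2^{-\sqrt T}.
$$

**Proposition 3.** *Let $\phi:\mathbb R^n\to\mathbb R$ be bounded, measurable and $\Lambda$-periodic. For all $v\in\mathbb R^n$, $T>0$ and $0<a\le1$,*
$$
\bigl|M_a\,\mathbb E[G\,\phi(v+\sqrt T\,G)]\bigr|\le\eta(T)\,\|\phi(v+\sqrt T\,G)\|. \tag{17}
$$

*Proof.* Fix a unit vector $e$. Let $F(g)=e\cdot\nabla\Psi_a(g)$ and $\Phi(g)=\phi(v+\sqrt T\,g)$. By (5), $\|F(G)\|\le1$. The power series
$$
\chi(z)=\sum_kz^k\,\mathbb E[F_k(G)\Phi_k(G)]
$$
is therefore analytic in the complex unit disc and bounded there by $\|\Phi(G)\|$. For real $z$, (6) gives
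$$
\chi(z)=\mathbb E\Bigl[F(G)\,\phi\bigl(v+z\sqrt T\,G+\sqrt{T(1-z^2)}\,G'\bigr)\Bigr].
$$
Suppose $z=j\sqrt{a/T}$ with $j$ an integer. Given $G'$, the second factor is then a function of $\sqrt a\,G\bmod\Lambda$. By (4), $F(G)$ is orthogonal to every such function, so $\chi(z)=0$.

Thus $\chi$ vanishes at $0$ and at $2\lfloor\sqrt T/2\rfloor\ge\sqrt T-2$ further points of modulus at most $1/2$. Divide $\chi$ by the Blaschke product with these zeros. The maximum principle gives
$$
|\chi'(0)|\le2^{-(\sqrt T-2)}\|\Phi(G)\| .
$$
Finally, $F_1(g)=e\cdot M_ag$, so $\chi'(0)=e\cdot M_a\mathbb E[G\Phi(G)]$. Maximize over $e$. ∎

We apply this to the periodic factor in (8).

**Proposition 4.** *Let $X$ be finitely supported on $\mathcal X$ or equal to $X_S$, and suppose $\mathbb E|X|^2\le nS^2$. Let $Q=M_a$ with $0<a\le1$, let $\mu$ be its largest eigenvalue, and put $\eta=\eta(t_0/4)$. Then*
$$
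\Bigl(1-\frac{t_0}S\Bigr)A_Q(X)\le2(\mu+\eta)D_X+18\,\eta\,nS. \tag{18}
$$

*Proof.* Put $t_1=S^2/t_0$, and let $t\in[t_0,t_1]$. By (8) and (10), $\Delta_t=\delta_t+\psi_t$, where
$$
\delta_t=-\nabla\ln\frac{q_{X,t}}{q_{S,t}}(Y_t),\qquad \psi_t=\alpha_t\nabla U_t(\alpha_tY_t).
$$
The relative de Bruijn identity reads $\frac d{dt}\mathrm D(q_{X,t}\Vert q_{S,t})=-\frac12\|\delta_t\|^2$. Since $t_0\ge1$, it gives
$$
\int_{t_0}^{t_1}\|\delta_t\|^2dt\le2D_X. \tag{19}
$$

We show that $\psi_t$ is almost orthogonal to $\Delta_t$ in the inner product given by $Q$. Write $B_t=\sqrt t\,G$. Then $\alpha_tY_t=\alpha_tX+\sqrt T\,G$, where $T=S^2t/(S+t)^2$. On $[t_0,t_1]$, this variance takes its minimum at both endpoints, so $T\ge t_0/4$.

Condition on $X$ and apply (17) to each coordinate of $\nabla U_t$. This yields
$$
\bigl|\mathbb E[\psi_t\cdot QG\mid X]\bigr|\le\eta\sqrt n\;\mathbb E[|\psi_t|^2\mid X]^{1/2}.
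$$
Next apply (17) to $U_t$ minus its conditional mean. Gaussian integration by parts on the left and the Gaussian Poincaré inequality on the right yield
$$
\bigl|Q\,\mathbb E[\psi_t\mid X]\bigr|\le\eta\;\mathbb E[|\psi_t|^2\mid X]^{1/2}.
$$
Since $\psi_t$ is a function of $Y_t$, the last expression in (10) now gives
$$
\bigl|\mathbb E[\psi_t\cdot Q\Delta_t]\bigr|\le\eta R_t\|\psi_t\|,\qquad
R_t=\sqrt{\frac nt}+\frac{\|X\|}{S+t}.
$$
That expression also shows $\|\Delta_t\|\le R_t$, whence $\|\psi_t\|\le R_t+\|\delta_t\|$. Expanding $\|\Delta_t-\psi_t\|_Q^2$, we obtain
$$
\|\Delta_t\|_Q^2\le\|\delta_t\|_Q^2+2\eta R_t\bigl(R_t+\|\delta_t\|\bigr)
\le(\mu+\eta)\|\delta_t\|^2+3\eta R_t^2. \tag{20}
$$
Moreover,
$$
\int_{t_0}^{t_1}R_t^2\,dt\le4n\ln S+2\|X\|^2/S\le6nS .
$$
By (19) and (20), the integral of $\|\Delta_t\|_Q^2$ over $[t_0,t_1]$ is at most the right side of (18).

This interval corresponds to $\theta\in[t_0/S,1]$. Because $u_\theta$ is a martingale, $\|u_\theta\|_Q^2$ is nondecreasing. The interval therefore carries at least the fraction $1-t_0/S$ of $A_Q(X)$. ∎

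We can now prove the main result.

**Theorem 2.** *There are absolute constants $C$ and $S_0$ with the following property. For every dimension $n$, every lattice translate $\Lambda+c\subset\mathbb R^n$, and every $S\ge S_0$ for which $P\le S^2$,*
$$
L\le\Bigl(1+C\frac{\ln^2S}{S}\Bigr)\frac1{4S^2}. \tag{21}
$$
*If $\Lambda$ is isotropic, then*
$$
L\le\Bigl(1+C\frac{\ln^2S}{S}\Bigr)\frac1{32S^4}. \tag{22}
$$
*For $c=0$, both bounds hold with the SNR $P$ in place of $S$ whenever $P\ge S_0$.*

*Proof.* Choose $t_0=(24\log_2S)^2$, so that $\eta=4S^{-12}$, and put $\kappa=t_0/S$. Note that $r\le(1+\kappa)/S$. Take $S_0$ so large that $\kappa+2r\le1/2$ and $\eta\le1/S$ for all $S\ge S_0$.

Since $D_{X_S}=0$, Proposition 4 with $a=1$ and $a=\alpha$ gives $\rho\le24\,nS^{-11/2}$. Let $\mu$ be the largest eigenvalue of $M$, and set
$$
\gamma=\frac{1-\kappa}{\mu+1/S}.
$$
For a finitely supported input $X$ in (1), write $A=A_M(X)$. Proposition 4 gives
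$$
\tfrac\gamma2A\le D_X+9\eta nS^2. \tag{23}
$$
Insert $\sqrt{nr^2A/2}\le nr^2/(4\gamma)+\gamma A/2$ into (12). By (23) and $\mu\le1$,
$$
L\le\frac{r^2(1+1/S)}{4(1-\kappa)}+O(S^{-11/2}),
$$
with an absolute implied constant. This proves (21).

In the isotropic case, $\mu=m$ and $A_I(X)=A/m$. We use
$$
\sqrt{\frac bmA}+\frac r2A\le\frac{b}{2m(\gamma-r)}+\frac\gamma2A,\qquad
\gamma-r\ge\frac{1-\kappa-2r}{m+1/S}.
$$
Then (13) and (23) give
$$
L\le\frac{r^4(1-m)(m+1/S)}{8(1-\kappa-2r)}+O(S^{-11/2}).
$$
Since $(1-m)(m+1/S)\le(1+1/S)^2/4$, this proves (22).

The last assertion follows from (3), because both bounds decrease in $S$ for large $S$. ∎

The threshold $S_0$ from this proof is large, and we have not optimized it. Theorem 1 is the better tool at moderate SNR.

## VI. Tightness

We first show that the constant $1/4$ cannot be improved. The example is the product of a very fine lattice and a sparse one. The sampled Gaussian leaves the sparse factor almost unused, although power would be slightly better spent there.

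**Proposition 5.** *For every $S\ge4$ there is a sequence of lattices, with $c=0$, along which $P\to S^2/(S+1)$ and*
$$
\liminf L\ge\frac S{S+1}\Bigl[\frac1{2S}-\frac12\ln\Bigl(1+\frac1S\Bigr)\Bigr]=\frac{1-O(1/S)}{4S^2}.
$$

*Proof.* Let $k\ge2$. By Siegel's mean value theorem [11], for any integrable $F\ge0$ and any $V>0$, some lattice $\Gamma\subset\mathbb R^k$ of determinant $V$ satisfies $\sum_{x\in\Gamma\setminus\{0\}}F(x)\le V^{-1}\int F$. We can thus choose $\Gamma$ with
$$
\det\Gamma=k(k+1)(2\pi S)^{k/2},\qquad
\sum_{x\in\Gamma\setminus\{0\}}\Bigl(1+\frac{|x|^2}S\Bigr)e^{-|x|^2/(2S)}\le\frac1k .
$$
By Gibbs' inequality, every random vector $X$ on $\Gamma$ has entropy
$$
H(X)\le\frac{\mathbb E|X|^2}{2S}+\frac1k. \tag{24}
$$
The sampled Gaussian on $\Gamma$ has energy in $(0,S/k]$, hence entropy at most $3/(2k)$.

Let $N$ be the point of $\Gamma$ nearest to the noise. Then $\Pr(N=x)\le e^{-|x|^2/8}\le e^{-|x|^2/(2S)}$. So $\mathbb E|N|^2\le S/k$, and $H(N)\le3/(2k)$ by (24). The output and $N$ together determine the input. Every input on $\Gamma$ therefore satisfies $\mathcal I(X)\ge H(X)-3/(2k)$.

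Fix $S'>S$. Let $X'$ be the sampled Gaussian on $\Gamma$ with parameter $S'$, and let $E'=\mathbb E|X'|^2$. By (2),
$$
H(X')\ge\frac{E'}{2S'}+\frac k2\ln\frac{S'}S-\ln\bigl(k(k+1)\bigr).
$$
Compare this with (24), and use $\ln(S'/S)>1-S/S'$. For large $k$ we get $E'\ge kS$ and $H(X')\ge E'/(2S')$. Put $\ell=\lfloor kS\rfloor$. Sending $X'$ with probability $\ell/E'$, and $0$ otherwise, uses energy $\ell$ and has entropy at least $\ell/(2S')$.

Now take $\Lambda=(d\mathbb Z)^\ell\times\Gamma$ and let $d\to0$. In the limit, the sampled Gaussian on $\Lambda$ has energy in $(\ell S,\ \ell S+S/k]$ and mutual information at most $\frac\ell2\ln(1+S)+\frac3{2k}$.

As a competitor, use the input just constructed on $\Gamma$, and independently the sampled Gaussian with parameter $S-1$ on $(d\mathbb Z)^\ell$. Its energy is at most $\ell S$ by (3), so it is feasible for small $d$. Its mutual information is in the limit at least $\frac\ell2\ln S+\frac\ell{2S'}-\frac3{2k}$. Hence
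$$
\liminf_{d\to0}\,(\ell+k)L\ge\ell\Bigl[\frac1{2S'}-\frac12\ln\Bigl(1+\frac1S\Bigr)\Bigr]-\frac3k .
$$
Let $k\to\infty$, and then $S'\downarrow S$. ∎

For a fixed isotropic lattice, the coefficient of $S^{-4}$ can be found exactly. Define the fourth-order tensor $K=\mathbb E\nabla^4\Psi_1(G)$. It is the average fourth cumulant of the noise, conditioned on the noise modulo $\Lambda$.

**Proposition 6.** *For a fixed isotropic lattice $\Lambda$ and fixed $c$,*
$$
\lim_{S\to\infty}S^4L=\lim_{S\to\infty}P^4L=\frac{|K|^2}{48\,n}.
$$

*Proof.* By Riemann summation, $X_S/\sqrt S$ converges in law to $G$, and $P/S\to1$. The derivatives of $\Psi_a$ of each order at least three are periodic, continuous in $a$, and uniformly bounded for $a\in[1/2,1]$.

For the upper bound, use (16) with $t_0=\sqrt S$. Then $rS\to1$, and $\zeta$ decays faster than any power of $S$. Also $b=r^4\|h_3(G)\|^2/4+O(r^6)$ and $\|h_3(G)\|^2\to|K|^2/6$. This gives $\limsup nS^4L\le|K|^2/48$.

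For the lower bound, let $w$ be continuous and compactly supported, with
$$
\mathbb Ew(G)=\mathbb E\bigl[w(G)|G|^2\bigr]=0 .
$$
By adding vanishing multiples of two fixed continuous functions of compact support, we obtain $w_S\to w$ satisfying the same two equations with $X_S/\sqrt S$ in place of $G$. For large $S$, let $X$ have the PMF
$$
p_S(x)\bigl(1-S^{-2}w_S(x/\sqrt S)\bigr).
$$
It has the same power as $X_S$. Data processing gives $D_X\le S^{-4}\bigl(\tfrac12\mathbb Ew(G)^2+o(1)\bigr)$.

Conditioned on $X=\sqrt S\,g$, the mean of $\Psi(W_X)$ is $F(g/\sqrt{S+1})$, where $F(v)=\mathbb E\Psi(\sqrt\alpha\,Z+v)$. The function $F$ is even and invariant under the symmetries of $\Lambda$. Its quadratic Taylor term is therefore a multiple of $|v|^2$, and its fourth derivative at $0$ tends to $K$. The constant and quadratic terms cancel in (9). Writing $\pi(g)=K[g,g,g,g]/24$, we obtain
$$
\liminf nS^4L\ge\mathbb E[w(G)\pi(G)]-\tfrac12\mathbb Ew(G)^2 .
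$$
The fourth Hermite component $\pi_4$ is orthogonal to $1$ and $|g|^2$, so it is an $L^2$ limit of admissible functions $w$. In this limit the right side tends to $\frac12\|\pi_4(G)\|^2=|K|^2/48$. ∎

## VII. Application: QAM

A practical constellation is a finite subset $\mathcal A\subset\mathcal X$. Its sampled Gaussian $X_{\mathcal A}$ is $X_S$ conditioned on $\mathcal A$. Define $L_{\mathcal A}$ as in (1), using inputs on $\mathcal A$ whose power is at most that of $X_{\mathcal A}$. Let $\tau=1-p_S(\mathcal A)$ be the probability cut off, and let $H_b$ be the binary entropy function.

**Proposition 7.** *Suppose $\mathbb E|X_{\mathcal A}|^2\le nP$, as holds when $\mathcal A$ consists of the points in a centered ball. Then*
$$
L_{\mathcal A}\le L+\frac{H_b(\tau)}n+\frac\tau2\ln\Bigl(1+\frac P\tau\Bigr). \tag{25}
$$

*Proof.* Every competitor on $\mathcal A$ is feasible in (1). Conditioned on lying outside $\mathcal A$, the input $X_S$ has energy at most $nP/\tau$. The chain rule and the Gaussian capacity bound give
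$$
\mathcal I(X_S)\le H_b(\tau)+(1-\tau)\mathcal I(X_{\mathcal A})+\frac{n\tau}2\ln\Bigl(1+\frac P\tau\Bigr).
$$
Combine the two statements. ∎

Square QAM in AWGN consists of two independent real channels. By concavity of capacity in the power, its loss per real dimension equals that of one component. So take $n=1$ and $\mathcal X=d(\mathbb Z+\frac12)$, where the spacing $d$ is measured in noise standard deviations.

For the unbounded grid, Theorem 1 gives the following bounds.

| $S$ | Spacing | $t_0$ | Upper bound on $L$ (nats) |
|---|---|---|---|
| $10$ | $d\le2$ | $4$ | $3\cdot10^{-5}$ |
| $100$ | $d\le3$ | $12$ | $2\cdot10^{-9}$ |

The coefficient in Proposition 6 is also explicit. Put $\omega=2\pi/d$ and $z=e^{-\omega^2/2}$. By (2) and the Jacobi triple product,
$$
\Psi_1(g)=\text{const}+\frac{g^2}2+2\sum_{j\ge1}\frac{(-1)^{j-1}z^j}{j(1-z^{2j})}\cos(j\omega g).
$$
Since $\mathbb E\cos(j\omega G)=z^{j^2}$,
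$$
K=2\omega^4\sum_{j\ge1}(-1)^{j-1}\frac{j^3z^{j^2+j}}{1-z^{2j}} .
$$
The ratio of the absolute values of consecutive terms is at most $8z^4$, which is below $1$ for $d\le6$. Hence $K>0$ for all these spacings, and the exponent $4$ in (22) cannot be increased. For example, $d=3$ gives $K\approx0.484$, so $S^4L$ tends to about $0.0049$.

Finally, fix $d$ and keep only the points of amplitude at most $A$, where $A^2\ge10S\ln S$. Then $\tau=O(S^{-5})$, and the boundary terms in (25) are $o(S^{-4})$. On such finite QAM constellations, replacing the sampled Gaussian by the capacity achieving PMF gains at most $(K^2/48+o(1))\,\mathrm{SNR}^{-4}$ nats per real dimension.
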